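# Sharp Existence Thresholds for Density Parametrization Using Power Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian filter of Wu and Lindquist replaces each predicted density by the density that has the same moments up to order $2n$ and is closest to a prior $\theta$ in the Kullback–Leibler sense. Their main theorem asserts that this density always exists and equals $\theta$ divided by a positive polynomial. We show that the assertion fails for some data whenever the prior has finite variance, and we give sharp conditions under which it holds.

Let $\theta$ be continuous and positive, with a finite logarithmic moment, and let $\beta$ be the square of the last off-diagonal recurrence coefficient of the data. The conclusion holds if $4\pi^2\beta\le(\int\sqrt\theta)^4$. For Gaussian, Laplace, logistic and Student priors it holds if $\beta$ is at most the variance of $\theta$. The constants in both conditions are optimal for every $n$. For fixed data, at most $n$ exponential tilts of $\theta$ fail, and narrow Gaussians attain this number. For moments of bounded total degree on $\mathbb R^d$, a prior that works for all data exists exactly when $d\le2$.

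## 1. Introduction

The Kalman filter describes the state by two moments. When the noise is not Gaussian, one can propagate more moments, but a distribution must then be rebuilt from them before each measurement update. This has been done by quadrature [3] and by maximum entropy [4]. Wu and Lindquist [1] adapted the spectral estimation method of Georgiou and Lindquist [5] and obtained densities $\theta/q$, where $\theta$ is a prior and $q$ a polynomial. A multivariate filter followed in [2].

The filter rests on Theorem 3.2 of [1], which claims existence and uniqueness for every prior and every positive definite Hankel matrix. That statement is too strong. For example, no minimizer exists for the prior $\mathcal N(0,1)$ and data with mean $0$ and variance $2$. The properness argument in [1] considers real zeros of $q$, but $q$ can also lose degree, and part of the highest moment then escapes to infinity.

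The mechanism is known. Borwein and Lewis [6] studied non-attainment in entropy problems, and Junk [7] described the loss of the highest moment for the Boltzmann entropy. The closest earlier work is by Karlsson, Lindquist and Ringh [8]. On compact sets they show that the optimal measure may have a singular part, and that a divergence condition excludes it. Existence can also be recovered by changing the entropy [9]. These results do not say how wide a Gaussian prior must be for given data. The practical rule in [1], a prior variance above the second moment, is insufficient for every $n\ge2$.

In this paper we keep the criterion and the degree used in [1] and determine the required width. Section 2 formulates the problem. Section 3 proves the thresholds, by means of two inequalities for the recurrence coefficients of $\theta/q$ that are uniform in $q$ and $n$. The first extends Carlson's inequality [10] and uses Pollard's reduction of the Christoffel–Darboux kernel to Hilbert transforms [11]. (Related bounds, on the size of the absolutely continuous spectrum, appear in [12].) The second comes from a change of measure in the tridiagonal random matrix model of Dumitriu and Edelman [13]. Section 4 counts the exceptions for light-tailed priors and treats heavy tails and several variables. Section 5 gives examples.

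## 2. Problem formulation

As in [1], consider the scalar system
$$x_{t+1}=f_tx_t+\eta_t,\qquad y_t=h_tx_t+\epsilon_t$$
with independent noises. The measurement update multiplies the current density by $\rho_{\epsilon_t}(y_t-h_tx)$ and normalizes it. The time update gives the moments
$$\sigma_k=\sum_{j=0}^k\binom kj f_t^j\,\mathbb E(x_t^j\mid y_0,\dots,y_t)\,\mathbb E\eta_t^{k-j},\qquad 0\le k\le2n.\tag{1}$$

Throughout, $\sigma_0=1$ and $\Sigma=[\sigma_{i+j}]_{i,j=0}^n\succ0$. Let $L$ be the linear functional with $L(x^k)=\sigma_k$. Given a probability density $\theta$, the density surrogate is sought as the solution of
$$\text{minimize }\ \mathbb{KL}(\theta\|\rho)=\int\theta\log\frac\theta\rho\quad\text{subject to }\int x^k\rho=\sigma_k,\quad 0\le k\le 2n.\tag{2}$$

Let $\mathcal C$ be the cone of nonnegative polynomials of degree at most $2n$. The dual functional is
$$\mathbb J(q)=L(q)-\int\theta\log q,\qquad q\in\mathcal C.$$
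In [1] the polynomial is written $q=G^T\Lambda G$, with $G=(1,x,\dots,x^n)^T$, so that $L(q)=\operatorname{tr}(\Lambda\Sigma)$.

**Definition 2.1.** The pair $(\theta,\Sigma)$ is *solvable* if $\mathbb J$ has a unique minimizer $\hat q$, this polynomial is everywhere positive, and $\theta/\hat q$ is the unique minimizer in (2). The pair is *exceptional* if (2) has no minimizer.

We always assume that $\int\theta\log(1+x^2)<\infty$. Otherwise the criterion is infinite for every feasible $\rho$, since
$$\mathbb{KL}(\theta\|\rho)\ge\int\theta\log(1+x^2)-\log(1+\sigma_2).$$
We call $\theta$ *admissible* if in addition
$$\int\frac{\theta(x)}{(x-a)^2}\,dx=\infty\quad\text{for every }a\in\mathbb R.\tag{3}$$
Condition (3) holds when $\theta$ is continuous and positive.

Let $\nu_k$ be the minimum of $L(P^2)$ over monic polynomials $P$ of degree $k$, and define
$$\beta(\Sigma)=\frac{\nu_n}{\nu_{n-1}}=\frac{\det\Sigma_n\,\det\Sigma_{n-2}}{(\det\Sigma_{n-1})^2}.\tag{4}$$
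Here $\Sigma_k=[\sigma_{i+j}]_{i,j=0}^k$ and $\det\Sigma_{-1}=1$. For $n=1$, $\beta$ is the variance of the data. For a weight $\rho$, we write $\beta(\rho)$ for the same expression in its moments, with $\beta(\rho)=\infty$ if $\int x^{2n}\rho=\infty$. Multiplying $\rho$ by a positive constant does not change $\beta(\rho)$.

We use the following standard facts [14] about the orthonormal polynomials $p_0,\dots,p_n$. They satisfy a three-term recurrence, in which the coefficient of $p_n$ in $xp_{n-1}$ is $\sqrt\beta$. The polynomial $p_n$ has $n$ simple real zeros, none shared with $p_{n-1}$. Finally,
$$K(x,y):=\sum_{j<n}p_j(x)p_j(y)=\sqrt\beta\,\frac{p_n(x)p_{n-1}(y)-p_{n-1}(x)p_n(y)}{x-y}.\tag{5}$$

## 3. Parametrization of the density surrogate under a variance condition

Let $\mathcal V$ be the class of densities $e^{-V(x-m)}$, where $V$ is even and continuous, and $V'$ is nonnegative and concave on $(0,\infty)$. It contains the Gaussian, Laplace and logistic densities.

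**Theorem 3.1.** *Let $n\ge1$, and let $\theta$ be admissible with variance $v\le\infty$.*

*(a) The pair $(\theta,\Sigma)$ is solvable whenever*
$$\beta(\Sigma)\le\frac1{4\pi^2}\Big(\int\sqrt\theta\Big)^4.$$
*For no $n$ can $4\pi^2$ be replaced by a smaller constant valid for all admissible priors.*

*(b) If $\theta\in\mathcal V$, or if $\theta$ is a Student density with any location and scale, the pair is solvable whenever $\beta(\Sigma)\le v$.*

*(c) If $v=\infty$, every pair $(\theta,\Sigma)$ is solvable. If $v<\infty$, then for every $b>v$ there is an exceptional pair $(\theta,\Sigma)$ with $\beta(\Sigma)=b$.*

*Where the inequality in (a) or (b) is strict, $\hat q$ has degree $2n$ and is a real-analytic function of the moments.*

The proof occupies this section. The first two lemmas adapt the duality theory of [6, 8]. Put $\omega=(1+|x|^2)^n$ and $\|q\|=\sup|q|/\omega$. Since $L$ is positive on $\mathcal C\setminus\{0\}$, compactness gives $L(q)\ge c\|q\|$ on $\mathcal C$. The letters $c,C$ denote positive constants that may change from line to line.

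**Lemma 3.2.** *The functional $\mathbb J$ has a unique minimizer $\hat q$ in $\mathcal C$. It is the only $q\in\mathcal C$ such that*
$$L(q)=1,\qquad\int\frac{r\theta}q\le L(r)\quad\text{for all }r\in\mathcal C.\tag{6}$$

*Proof.* We have $\mathbb J(\omega)<\infty$ and
$$\mathbb J(q)\ge c\|q\|-\log\|q\|-\int\theta\log\omega.$$
By Fatou's lemma $\mathbb J$ is lower semicontinuous, so a minimizer exists. It is unique by strict convexity, because distinct polynomials differ almost everywhere.

Varying the scale of $\hat q$ gives $L(\hat q)=1$. Letting $\varepsilon\downarrow0$ in $\varepsilon^{-1}[\mathbb J(\hat q+\varepsilon r)-\mathbb J(\hat q)]\ge0$ gives the inequality in (6), by monotone convergence.

Conversely, suppose (6) holds. Taking $r=\omega$ shows that $\mathbb J(q)<\infty$. Then $\log u\le u-1$ gives $\mathbb J(r)-\mathbb J(q)\ge L(r)-\int r\theta/q\ge0$. ∎

Define the *defect* $\delta(r)=L(r)-\int r\theta/\hat q$ for $\deg r\le2n$. It is nonnegative on $\mathcal C$, and $\delta(\hat q)=0$. Consequently
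$$\hat q\ge c\,\omega\quad\Longrightarrow\quad\delta=0,\tag{7}$$
since in that case $\hat q\pm\varepsilon r\in\mathcal C$ for small $\varepsilon$.

**Lemma 3.3.** *Problem (2) has a minimizer if and only if $\delta=0$. The minimizer is then unique and equals $\theta/\hat q$.*

*Proof.* If $\rho$ is feasible, then $\hat q\rho$ is a probability density and
$$\mathbb{KL}(\theta\|\rho)=\mathbb{KL}(\theta\|\hat q\rho)+\int\theta\log\hat q.$$
It therefore suffices to show that the infimum of $\mathbb{KL}(\theta\|\hat q\rho)$ over feasible $\rho$ is zero.

The functionals $r\mapsto\int rg$, with $g\ge0$ and $\int\omega g<\infty$, form a convex cone whose dual is $\mathcal C$. A convex set contains the interior of its closure. Hence this cone contains every functional that is positive on $\mathcal C\setminus\{0\}$.

For $0<\alpha<1$, the functional $(1-\alpha)L+\alpha\delta$ is of this kind. Let $g$ represent it. Then $\rho=\alpha\theta/\hat q+g$ is feasible and $\mathbb{KL}(\theta\|\hat q\rho)\le-\log\alpha$. Now let $\alpha\uparrow1$. ∎

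Let $\mathcal Q$ be the set of everywhere positive polynomials of degree at most $2n-2$.

**Lemma 3.4.** *Let $\theta$ be admissible. Then $\hat q$ is everywhere positive. Its degree is less than $2n$ if and only if some $q\in\mathcal Q$ satisfies*
$$\int x^k\frac\theta q=\sigma_k\quad(k<2n),\qquad\int x^{2n}\frac\theta q\le\sigma_{2n},\tag{8}$$
*and in that case $q=\hat q$. The pair is exceptional if (8) holds with strict inequality for some $q\in\mathcal Q$, and it is solvable otherwise.*

*Proof.* A real zero of $\hat q$ would be at least double, so (3) would contradict $\int\omega\theta/\hat q<\infty$. Thus $\hat q\ge c$, which gives $\delta(1)=0$.

The matrix $[\delta(x^{i+j})]_{i,j=0}^n$ is positive semidefinite, so a zero diagonal entry forces a zero row. If row $j-1$ vanishes and $j<n$, then $\delta(x^{2j})=\delta(x^{j-1}x^{j+1})=0$, so row $j$ vanishes too. Hence $\delta(x^k)=0$ for $k<2n$, and $\hat q$ satisfies (8).

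Conversely, (8) with $q\in\mathcal Q$ implies (6), because the coefficient of $x^{2n}$ in any $r\in\mathcal C$ is nonnegative. The last assertion follows from (7) and Lemma 3.3. ∎

The numbers $\nu_{n-1}$ and $\nu_n-\sigma_{2n}$ do not depend on $\sigma_{2n}$. Given the equalities in (8), the inequality there is therefore equivalent to $\beta(\theta/q)\le\beta(\Sigma)$, and likewise for strict inequality. Set
$$\tau_n(\theta)=\inf_{q\in\mathcal Q}\beta(\theta/q).$$
For admissible $\theta$, Lemma 3.4 has two consequences.

* **(T1)** If $\beta(\Sigma)\le\tau_n(\theta)$, the pair is solvable. If the inequality is strict, then $\deg\hat q=2n$.
* **(T2)** Every $b>\tau_n(\theta)$ equals $\beta(\Sigma)$ for some exceptional pair.

For (T2), choose $q\in\mathcal Q$ with $\beta(\theta/q)<b$ and $\int\theta/q=1$, and raise the last moment of $\theta/q$ until $\beta=b$. It remains to estimate $\tau_n(\theta)$.

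**Lemma 3.5.** *If $\theta$ is admissible with finite variance $v$, then $\tau_n(\theta)\le v$.*

*Proof.* Let $m$ be the mean of $\theta$. Let $R$ be monic of degree $n-1$ with simple real zeros, and consider the weight $\theta/(R^2+\varepsilon)$ for $0<\varepsilon\le1$. The trial polynomials $(x-m)R$ and $R$ give $\nu_n\le v$ and $\nu_{n-1}\le1$.

Let $P_\varepsilon$ attain $\nu_{n-1}$. Its coefficients stay bounded, because $\int P_\varepsilon^2\theta/(R^2+1)\le1$. Along a sequence $\varepsilon\to0$ it converges to a monic $P$, and Fatou's lemma gives
$$\int P^2\theta/R^2\le\liminf\nu_{n-1}\le1.$$
By (3), $P$ vanishes at the zeros of $R$. Hence $P=R$, and $\nu_{n-1}\to1$ along the sequence. ∎

For $n=1$ the next lemma is Carlson's inequality.

**Lemma 3.6.** *For every $q\in\mathcal Q$, we have $\big(\int\sqrt\theta\big)^2\le2\pi\sqrt{\beta(\theta/q)}$.*

*Proof.* Let $\rho=\theta/q$, assume $\beta=\beta(\rho)<\infty$, and let $p_j$ be orthonormal for $\rho$. Factor $q=|Q|^2$, where $Q=\sum_{j<n}\alpha_jp_j$ has complex coefficients. Then $\sum|\alpha_j|^2=\int q\rho=1$.

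Put $\phi=\mathbf 1_{[-N,N]}\bar Q/|Q|$ and $u_j=p_j\phi\sqrt\rho$, so that $\|u_j\|_{L^2}\le1$. By the Cauchy–Schwarz inequality and (5),
$$\begin{aligned}\Big(\int_{-N}^N\sqrt\theta\Big)^2&=\Big|\sum_{j<n}\alpha_j\int u_j\Big|^2\le\sum_{j<n}\Big|\int u_j\Big|^2\\&=\sqrt\beta\,\lim_{\varepsilon\downarrow0}\iint_{|x-y|>\varepsilon}\frac{u_n(x)\overline{u_{n-1}(y)}-u_{n-1}(x)\overline{u_n(y)}}{x-y}\,dx\,dy.\end{aligned}$$
The truncated operators with kernel $1/(x-y)$ converge strongly on $L^2(\mathbb R)$ to $\pi$ times the Hilbert transform, which is an isometry. The right side is thus at most $2\pi\sqrt\beta$. Let $N\to\infty$. ∎

For a Gaussian prior, Lemma 3.6 gives $\tau_n\ge2v/\pi$. The exact value needs a different argument, which eliminates $q$.

Let $E=e_ne_n^T$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$. For a real symmetric $n\times n$ matrix $A$, let $g_A$ be the probability density proportional to
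$$b\longmapsto\det\theta(A+bE),$$
whenever this function is integrable. The determinant is the product of the values of $\theta$ at the eigenvalues of $A+bE$.

**Lemma 3.7.** *If $\theta$ is continuous and positive, then $\tau_n(\theta)\ge\inf_A\operatorname{Var}(g_A)$.*

*Proof.* Let $q\in\mathcal Q$ and $\rho=\theta/q$, with $\beta(\rho)<\infty$. Let $p_j$ be orthonormal for $\rho$.

*Step 1: $\beta(\rho)$ is a variance.* Let $(x_1,\dots,x_n)$ have the density
$$\Psi^2\prod_i\rho(x_i)\ \propto\ \prod_{i<j}(x_i-x_j)^2\prod_i\rho(x_i),\qquad\Psi=\frac{\det[p_{j-1}(x_i)]}{\sqrt{n!}}.\tag{9}$$
The product $(\sum x_i)\Psi$ is a sum of $n$ determinants, in each of which one column $p_{j-1}$ is replaced by $xp_{j-1}$. By the three-term recurrence it equals a multiple of $\Psi$ plus $\sqrt{\beta(\rho)}\,\Psi_1$, where $\Psi_1$ has $p_n$ in place of $p_{n-1}$. Since $\Psi$ and $\Psi_1$ are orthonormal, we obtain the known identity
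$$\operatorname{Var}\Big(\sum_i x_i\Big)=\beta(\rho).$$

*Step 2: a matrix model for (9).* We use the unitary case of [13, Theorem 2.12]. Let $M$ be symmetric and tridiagonal with independent entries $M_{jj}\sim\mathcal N(0,1)$ and $M_{j,j+1}\sim\chi_{2(n-j)}/\sqrt2$. Its eigenvalues $x_i$ have density proportional to $\prod_{i<j}(x_i-x_j)^2e^{-\sum x_i^2/2}$. The squared first components $w_i$ of its unit eigenvectors are uniformly distributed on the simplex and independent of the eigenvalues.

For $a_i>0$, substituting $y=rw$ in $\int_{\mathbb R_+^n}e^{-\sum a_iy_i}dy$ gives Feynman's formula
$$\mathbb E\Big(\sum_i w_ia_i\Big)^{-n}=\prod_i a_i^{-1}.\tag{10}$$
Now reweight the law of $M$ by the factor
$$e^{\operatorname{tr}M^2/2}\,\det\theta(M)\,\big(e_1^Tq(M)e_1\big)^{-n}.\tag{11}$$
We have $e_1^Tq(M)e_1=\sum w_iq(x_i)$. By (10), the new law can be normalized, and its eigenvalue density is (9). Under this law, $\operatorname{Var}(\operatorname{tr}M)=\beta(\rho)$.

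*Step 3: conditioning.* The entry $(M^k)_{11}$ is a sum over closed walks of length $k$ from the index $1$, with steps $0$ or $\pm1$. A walk that uses $M_{nn}$ has length at least $2n-1$. Since $\deg q\le2n-2$, the last factor in (11) does not depend on $M_{nn}$. The first factor cancels the Gaussian density of $M_{nn}$.

Given $A=M-M_{nn}E$, the entry $M_{nn}$ therefore has density $g_A$. It follows that
$$\beta(\rho)\ge\mathbb E\operatorname{Var}(\operatorname{tr}M\mid A)=\mathbb E\operatorname{Var}(g_A).\qquad∎$$

**Lemma 3.8.** *Let $\theta\in\mathcal V$, or let $\theta$ be a Student density of finite variance. Then $\operatorname{Var}(g_A)\ge v$ for every $A$.*

*Proof.* A Student density is proportional to $|x-\zeta|^{-2\gamma}$, with scale $\operatorname{Im}\zeta>0$. Let $A'$ be the leading block of $A$ of size $n-1$, and let $a$ be the part of the last column above the diagonal. The Schur complement gives
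$$\det(A+bE-\zeta I)=\det(A'-\zeta I)\,(b-z),\qquad z=\zeta-A_{nn}+a^T(A'-\zeta I)^{-1}a.$$
Here $\operatorname{Im}z\ge\operatorname{Im}\zeta$. So $g_A$ is a Student density with the same exponent and at least the same scale, which proves the claim.

Now let $\theta\in\mathcal V$. Replacing $A$ by $A-mI$, we may assume that $\theta=e^{-V}$. A nonnegative concave function on $(0,\infty)$ is nondecreasing, so $V$ is convex. We use the fact that $X\mapsto\operatorname{tr}f(X)$ is convex on symmetric matrices when $f$ is convex [15]. Thus $g_A\propto e^{-W}$, where $W(b)=\operatorname{tr}V(A+bE)$ is convex.

*Step 1: a bound on $W'$.* We claim that the right derivative of $W$ satisfies
$$W'(b+u)-W'(b-u)\le2V'(u),\qquad u>0.\tag{12}$$
Fix $u$, let $\kappa\ge0$ be the right derivative of $V'$ at $u$, and put $B=V'(u)-\kappa u$. Write $V=V_1+V_2$, with both terms even and
$$V_1'(y)=V'(\min(y,u))-\kappa\min(y,u),\qquad y>0.$$
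By concavity of $V'$, both terms are convex, $V_1$ is $B$-Lipschitz, and $\kappa y^2/2-V_2(y)$ is convex.

The eigenvalues of $A+bE$ are nondecreasing in $b$, and their sum has slope one. Hence $\operatorname{tr}V_1(A+bE)$ is $B$-Lipschitz in $b$. Moreover, $\kappa b^2/2-\operatorname{tr}V_2(A+bE)$ is convex, because $\operatorname{tr}(A+bE)^2-b^2$ is affine. The left side of (12) is therefore at most $2B+2\kappa u=2V'(u)$.

*Step 2: quantiles.* For $0<p\le1/2$, let $x_-(p)$ and $x_+(p)$ be the quantiles of $g_A$ at levels $p$ and $1-p$. Put
$$u(p)=\tfrac12(x_+-x_-),\qquad S(p)=\tfrac12\big(g_A(x_+)+g_A(x_-)\big).$$
Then
$$-u'=\tfrac12\big(1/g_A(x_+)+1/g_A(x_-)\big)\ge1/S.$$
The function $S$ is locally Lipschitz and $S(0+)=0$. By (12), $S'=\tfrac12(W'(x_+)-W'(x_-))\le V'(u)$ almost everywhere. Consequently
$$1\le-u'(p)\int_0^pV'(u(r))\,dr.\tag{13}$$

*Step 3: comparison with $\theta$.* As in Stein's method [16], define for $y\ge0$
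$$\psi(y)=\frac1{\theta(y)}\int_0^y(v-x^2)\theta\,dx=\frac1{\theta(y)}\int_y^\infty(x^2-v)\theta\,dx.$$
Then $\psi(0)=0$, $\psi\ge0$, and $\psi'=V'\psi+v-y^2$.

We claim that $\psi'\ge0$. This is clear for $y^2\le v$. For $y^2>v$, note that $V'(x)/x$ is nonincreasing and $x-v/x$ is increasing. Hence
$$V'(y)\int_y^\infty(x^2-v)\theta\,dx\ge y\int_y^\infty\Big(x-\frac vx\Big)V'(x)\theta\,dx\ge(y^2-v)\theta(y),$$
which proves the claim.

Multiply (13) by $\psi'(u(p))$ and integrate. Tonelli's theorem and $u(1/2)=0$ give
$$\int_0^{1/2}\psi'(u)\,dp\le\int_0^{1/2}V'(u)\psi(u)\,dp.$$
Both integrals are finite. Indeed, $V'(y)=O(1+y)$, convexity of $V$ gives $\psi(y)=O(1+y^2)$, and the log-concave density $g_A$ has all moments. Subtracting yields $\int_0^{1/2}(u^2-v)\,dp\ge0$. If $\mu$ is the mean of $g_A$, then
$$\operatorname{Var}(g_A)=\int_0^{1/2}\big[(x_+-\mu)^2+(x_--\mu)^2\big]dp\ge2\int_0^{1/2}u^2\,dp\ge v.\qquad∎$$

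*Proof of Theorem 3.1.* If $v=\infty$, then $\int x^{2n}\theta/q=\infty$ for all $q\in\mathcal Q$, so $\tau_n(\theta)=\infty$. Together with (T1), (T2) and Lemma 3.5, this proves (c). Part (b) follows from (T1) and Lemmas 3.7 and 3.8. The sufficiency in (a) follows from (T1) and Lemma 3.6.

For $\theta=(2/\pi)(1+x^2)^{-2}$ we have $v=1$ and $(\int\sqrt\theta)^4=4\pi^2$. By (c), the constant in (a) is optimal for every $n$.

Under strict inequality, (T1) places $\hat q$ in the interior of $\mathcal C$. There the map $q\mapsto(\int x^k\theta/q)_{k\le2n}$ is real-analytic, with invertible Jacobian $-[\int x^{j+k}\theta/q^2]$. Its local inverse is real-analytic, and it gives $\hat q$ by Lemma 3.2. ∎

The theorem supplies a rule for choosing the prior in the filter of [1].

**Algorithm 1** (one filtering step).

1. Perform the measurement update.
2. Compute $\Sigma$ from (1) and $\beta(\Sigma)$ from (4).
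3. Choose $\theta=\mathcal N(\sigma_1,s^2)$ with $s^2>\beta(\Sigma)$.
4. Minimize $\mathbb J$ and return $\theta/\hat q$.

Suppose that $f_t\ne0$, that the initial density and each $\eta_t$ have finite moments of order $2n$, and that each $\rho_{\epsilon_t}$ is bounded and positive. Then every predicted law has a density with finite moments of order $2n$, so $\Sigma\succ0$. By Theorem 3.1(b), the algorithm is well defined at all times and for all observations.

## 4. Tails of the prior and analysis of the exceptional pairs

### 4.1 Light-tailed priors and the number of exceptions

A prior narrower than the threshold may still work. The next theorem shows that an arbitrarily small exponential tilt repairs any failure.

**Theorem 4.1.** *Fix $n\ge1$ and $\Sigma$.*

*(a) Let $\theta$ be admissible, and suppose that $\Phi(\lambda)=\int e^{\lambda x}\theta$ is finite on an open interval $I$. Put $\theta_\lambda=e^{\lambda x}\theta/\Phi(\lambda)$. Then $(\theta_\lambda,\Sigma)$ is solvable for all but at most $n$ values of $\lambda\in I$.*

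*(b) For each $s>0$, the pair $(\mathcal N(m,s^2),\Sigma)$ is exceptional for at most $n$ means $m$. There are no such means if $s^2\ge\beta(\Sigma)$, and exactly $n$ if $s$ is sufficiently small.*

*Proof.* (a) Each $\theta_\lambda$ is admissible. For $0\le k\le n$, let $q_{k,\lambda}$ be the dual minimizer for $\theta_\lambda$ and $\sigma_0,\dots,\sigma_{2k}$. Let $D_k$ be the set of $\lambda$ with $\deg q_{k,\lambda}<2k$, and let $B_k\subset D_k$ be the set where the defect is nonzero.

We show by induction that $|D_k|\le k$. Clearly $D_0$ is empty. Suppose that $k<n$ and $|D_k|\le k$. Write $q_\lambda=q_{k,\lambda}$, take $\omega$ and $\|\cdot\|$ at order $k$, and put
$$F(\lambda)=\int x^{2k+1}\theta_\lambda/q_\lambda.$$

*Step 1: $F'>0$ outside $D_k$.* There $q_\lambda$ is interior to the cone. As in the proof of Theorem 3.1, the implicit function theorem shows that it is smooth in $\lambda$. We have
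$$\partial_\lambda\frac{\theta_\lambda}{q_\lambda}=\frac{R\,\theta_\lambda}{q_\lambda^2},\qquad R=\Big(x-\frac{\Phi'}\Phi\Big)q_\lambda-\partial_\lambda q_\lambda.$$
The polynomial $R$ has degree $2k+1$ and a positive leading coefficient $c$. The moments up to order $2k$ are constant in $\lambda$, so $R$ is orthogonal to all lower powers for the weight $\theta_\lambda/q_\lambda^2$. Hence
$$F'=c^{-1}\int R^2\theta_\lambda/q_\lambda^2>0.$$

*Step 2: $F$ is continuous at each point of $D_k\setminus B_k$.* After tilting $\theta$, we may take the point to be $0$. Then $\deg q_0=2k-\ell$ with $\ell\ge2$ even.

The Taylor polynomial $T(y)=\sum_{j\le\ell}y^j/j!$ is positive on $\mathbb R$, since at a critical point $y\neq0$ and $T(y)=y^\ell/\ell!$. Thus $T(y)\ge c(1+y^\ell)$. Put $r_\lambda=q_0\,T(\lambda x)/\Phi(\lambda)$. For small $\lambda$,
$$r_\lambda\ge c,\qquad r_\lambda\ge c\lambda^\ell\omega,\qquad r_\lambda\le C\omega.$$
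Also $q_\lambda\le C\omega$, because $L(q_\lambda)=1$.

The density $\theta/q_0$ represents $L$ up to degree $2k$, and $|e^y-T(y)|\le|y|^{\ell+1}e^{|y|}$. For $P=r_\lambda-q_\lambda$ this gives
$$\Big|L(P)-\int P\theta_\lambda/r_\lambda\Big|\le C|\lambda|^{\ell+1}\|P\|.$$
By (6), $\int P\theta_\lambda/q_\lambda\le L(P)$. Using $\theta_\lambda\ge ce^{-|x|}\theta$ and the equivalence of norms on polynomials of bounded degree, we obtain
$$c\|P\|^2\le\int\frac{P^2\theta_\lambda}{q_\lambda r_\lambda}=\int\frac{P\theta_\lambda}{q_\lambda}-\int\frac{P\theta_\lambda}{r_\lambda}\le C|\lambda|^{\ell+1}\|P\|.$$
So $|P|\le C|\lambda|^{\ell+1}\omega\le r_\lambda/2$ for small $\lambda$. It follows that $q_\lambda\ge c$ and $q_\lambda\to q_0$. Dominated convergence gives $F(\lambda)\to F(0)$.

*Step 3: counting.* By Steps 1 and 2, $F$ is strictly increasing on each component of $I\setminus B_k$. There are at most $k+1$ components.

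Let $\lambda\in D_{k+1}$. By Lemma 3.4, $\theta_\lambda/q_{k+1,\lambda}$ has the moments $\sigma_0,\dots,\sigma_{2k+1}$. By Lemma 3.2, $q_{k+1,\lambda}=q_\lambda$. Hence $\lambda\notin B_k$ and $F(\lambda)=\sigma_{2k+1}$. Each component contains at most one such $\lambda$, so $|D_{k+1}|\le k+1$. This completes the induction, and Lemma 3.4 gives (a).

(b) The first two assertions follow from (a) and Theorem 3.1(b). For the third, let $p_j$ and $K$ belong to $L$. Let $q_{m,s}$ be the dual minimizer for $\mathcal N(m,s^2)$ and $\sigma_0,\dots,\sigma_{2n-2}$. These polynomials form a bounded set, since $L(q_{m,s})=1$.

Let $q_*$ be a limit of $q_{m_j,s_j}$, where $m_j\to m$ and $s_j\to0$. Write the integral in (6) as an expectation at $m_j+s_jZ$, with $Z$ standard normal, and take $r=K(\cdot,m)^2$. Fatou's lemma gives $q_*(m)\ge K(m,m)$.

On the other hand, $q_*=|\sum_{j<n}\alpha_jp_j|^2$ with $\sum|\alpha_j|^2=1$. The Cauchy–Schwarz inequality gives the reverse bound, and its equality case gives
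$$q_*=k_m:=K(\cdot,m)^2/K(m,m).$$
Thus $q_{m,s}\to k_m$ as $s\to0$, locally uniformly in $m$. By (5),
$$L\big((x-m)k_m\big)=-\sqrt{\beta(\Sigma)}\,\frac{p_n(m)p_{n-1}(m)}{K(m,m)}.\tag{14}$$

Choose disjoint compact intervals around the $n$ zeros of $p_n$, on which $p_{n-1}\ne0$. On each of them, $k_m$ has degree $2n-2$, the expression (14) changes sign, and $L((x-m)^2k_m)\ge c$.

For small $s$, the polynomial $q=q_{m,s}$ therefore has degree $2n-2$ throughout these intervals. It is continuous in $m$ there, and $\theta/q$ has the moments $\sigma_0,\dots,\sigma_{2n-2}$, where $\theta=\mathcal N(m,s^2)$. By the intermediate value theorem, each interval contains an $m$ with
$$L((x-m)q)=0=\int(x-m)\theta,\qquad L((x-m)^2q)>s^2=\int(x-m)^2\theta.$$
These relations give (8) with strict inequality. We have found $n$ exceptional means. ∎

*Remark.* By the argument of Step 3, for a fixed admissible prior and fixed $\sigma_1,\dots,\sigma_{2n-2}$, at most one value of $\sigma_{2n-1}$ can be exceptional. Exceptional data are thus rare, but they affect nearby data. Suppose that solvable $\Sigma_j$ converge to an exceptional $\Sigma$. Lemma 3.2 and Fatou's lemma give $\hat q_j\to\hat q$, so $\theta/\hat q_j\to\theta/\hat q$ in $L^1$ by Scheffé's lemma. Every absolute moment of $\theta/\hat q_j$ of order above $2n$ then tends to infinity. Otherwise uniform integrability along a subsequence would give $\delta=0$.

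### 4.2 Heavy-tailed priors and several variables

Now let $x\in\mathbb R^d$, and let $\mathcal C$ consist of the nonnegative polynomials of total degree at most $2n$. The *data* are a functional $L$ with $L(1)=1$ that is positive on $\mathcal C\setminus\{0\}$. Definition 2.1, Lemmas 3.2 and 3.3, and (7) apply without change.

Put $\xi(x)=(1,x)/\sqrt{1+|x|^2}\in S^d$ and $s_e(x)=1-\langle e,\xi(x)\rangle^2$ for $e\in S^d$. The criterion below is a projective form of Condition 3.1 of [8]. The role of dimension three goes back to Lang and McClellan [17].

**Theorem 4.2.** *Let $n\ge1$, and let $\theta$ be a density on $\mathbb R^d$ with $\int\theta\log(1+|x|^2)<\infty$.*

*(a) The pair $(\theta,L)$ is solvable for all data $L$ if and only if $\int\theta/s_e=\infty$ for every $e\in S^d$. Otherwise some pair $(\theta,L)$ is exceptional.*

*(b) For $d=1$ this condition means that $\theta$ is admissible with infinite variance. For $d=2$ the bivariate Cauchy density satisfies it. For $d\ge3$ no density satisfies it.*

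*(c) For $d=2$ and any $L$, $m$ and $\Gamma\succ0$, the pair $(\mathcal N(m,s^2\Gamma),L)$ is solvable for all sufficiently large $s$.*

*Proof.* (a) Write $r/\omega=\tilde r\circ\xi$, where $\tilde r$ is a form of degree $2n$. If $r\in\mathcal C$, then $\tilde r\ge0$ on $S^d$.

If the form of $\hat q$ vanishes at $e$, it vanishes to at least second order at $\pm e$. Then $\hat q\le C\omega s_e$, and (6) gives $\int\theta/s_e\le CL(\omega)<\infty$. Divergence for every $e$ therefore forces $\hat q\ge c\omega$, and (7) applies.

Conversely, suppose that $\int\theta/s_e<\infty$. The polynomial $q=c\,\omega s_e$ lies in $\mathcal C$. Define
$$L(r)=\int r\theta/q+\tilde r(e)/c,$$
with $c$ chosen so that $L(1)=1$. This $L$ is positive on $\mathcal C\setminus\{0\}$, and (6) holds. Thus $\hat q=q$ and $\delta(\omega)=1/c\ne0$. By Lemma 3.3, the pair is exceptional.

(b) For $d=1$, $s_e$ is either $1/(1+x^2)$ or a constant times $(x-a)^2/(1+x^2)$. This gives the first assertion.

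The integral of $(1-\langle e,\xi\rangle^2)^{-1}$ over the sphere, in either variable, is a constant times $\int_0^\pi\sin^{d-3}\varphi\,d\varphi$. For $d=2$ it diverges, and under the Cauchy law $\xi(x)$ is uniform on a hemisphere. For $d\ge3$ it is finite, so Tonelli's theorem gives $\int\theta/s_e<\infty$ for almost every $e$.

(c) The dual minimizer $\hat q_s$ has no zero in $\mathbb R^2$, because $|x-a|^{-2}$ is not integrable near $a$. By (7), it suffices to show that for large $s$ its form has no zero on the equator $\{\xi_0=0\}$.

Suppose that such zeros occur along a sequence $s\to\infty$. A subsequence of $\hat q_s$ converges to some $q_*\in\mathcal C$ whose form has a zero on the equator. With $Z\sim\mathcal N(0,\Gamma)$, Fatou's lemma and (6) give
$$\mathbb E\big[1/\tilde q_*(0,Z/|Z|)\big]\le L(\omega).$$
But $Z/|Z|$ has a positive continuous density on the circle, and the zero has order at least two. The expectation is therefore infinite, a contradiction. ∎

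## 5. Examples

**Example 1.** Let $n=1$, $\theta=\mathcal N(0,1)$ and $(\sigma_1,\sigma_2)=(0,2)$. Then $q=1$ satisfies (8) with strict inequality, so (2) has no minimizer.

**Example 2.** Let $n\ge2$, $\theta=\mathcal N(0,1)$ and $q=c(1+x^2)$, where $c=\int\theta/(1+x^2)$. Jensen's inequality gives $c>1/2$. Take the moments of $\theta/q$ and raise the last one. The resulting pair is exceptional. Yet $\sigma_1=0$ and $\sigma_2=1/c-1<1$, so the prior obeys the selection rule in [1, Section 5].

**Example 3.** For $n=2$, in terms of central moments,
$$\beta=\frac{\mu_4}{\mu_2}-\mu_2-\frac{\mu_3^2}{\mu_2^2}.$$
Example 3 of [1] is the equal mixture of $\mathcal N(2,1)$ and the unit Laplace density centered at $-2$. It has $(\mu_2,\mu_3,\mu_4)=(5.5,-3,65.5)$, so $\beta<6.12$. Every Gaussian prior with variance at least $6.12$ works for these data, including the prior of variance $25$ used there.

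**Example 4.** Theorem 3.1(b) needs a hypothesis on the shape of the prior. The equal mixture $\theta$ of $\mathcal N(2,1)$ and $\mathcal N(-2,1)$ has $v=5$ and fourth moment $43$. Taking $q=1$ gives $\tau_2(\theta)\le18/5<v$.

## 6. Conclusion

For admissible priors on the real line, one number $\beta(\Sigma)$ computed from the moments gives a sufficient condition for the Kullback–Leibler surrogate to exist. For Gaussian, Laplace, logistic and Student priors, the best such condition is $\beta(\Sigma)\le\operatorname{Var}\theta$, at every order. Under the assumptions stated after Algorithm 1, it makes every step of the filter well defined. A narrower Gaussian prior fails for at most $n$ choices of its mean.

These results concern existence, uniqueness and smooth dependence, and they do not bound the distance to the exact filter. The exact threshold $\tau_n(\theta)$ for a general prior of finite variance, which lies between the bounds of Lemmas 3.5 and 3.6, remains open.
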